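# A short proof of the sure screening property of concordance indices for left-truncated and right-censored survival data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Biased sampling; Duhamel identity; Product-limit estimator; Sure screening property; Ultrahigh-dimensionality

**Abstract.** Chen (2024) proposed a concordance statistic for screening covariates under left-truncation and right-censoring, and stated a probabilistic bound and a sure screening property for it. We give a short proof of both from a single sub-Gaussian inequality. We assume bounded covariates, consistent weight estimators, a law of the observed times that does not change with the sample size, independent truncation, and residual censoring independent of the entry and failure times given the covariates. Sure screening also needs a threshold below the minimal signal. The proof rests on Lévy's maximal inequality and the product rule, and uses no entropy bounds or U-statistic theory. It controls the error in the estimated weights directly, without assuming a rate of convergence.

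## 1. Introduction

Feature screening ranks many covariates by a marginal statistic and discards those with small values. Fan and Lv (2008) introduced the idea for linear models. For complete data, Li et al. (2012) used distance correlation and Ma et al. (2017) used a concordance index. Song et al. (2014) treated right-censored data with a weighted Kendall's tau. For left-truncated and right-censored (LTRC) data, Chen (2024) derived a screening statistic from the C-index of Hartman et al. (2023).

Theorem 3.1 of Chen (2024) gives an exponential bound for this statistic and deduces sure screening. Its proof, the only one we know of, combines bracketing numbers, an empirical process inequality of van de Geer (2000), and two lemmas of Ma et al. (2017) on moments and U-statistics. It also draws a rate for the estimated weights from their consistency, which is not valid in general (Remark 3.3).

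Under right-censoring alone, such a rate is available. Bitouzé et al. (1999) proved an exponential inequality for the Kaplan–Meier estimator through the Duhamel identity, and Goldberg (2019) transferred it to weighted averages. We borrow the Duhamel approach from the former and the separation of weight error from sampling error from the latter. Truncation adds a difficulty, because early risk sets are small and may be empty (Keiding and Gill, 1990; Stute and Wang, 2008).

Two observations keep the present proof short. First, the sum over comparable pairs factors into two ordinary sample means. Second, the statistic is unchanged when all weights are multiplied by a constant. The unbounded weights $1/\widehat S(A_i)$ can therefore be replaced by $\widehat S(\tau)/\widehat S(A_i)$, which lie in $[0,1]$ for subjects entering by time $\tau$. Every error is then controlled by one elementary inequality for monotone functions. Under the assumptions listed in the abstract, this gives Chen's bounds for every value of the rate parameter.

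Section 2 describes the data and the estimators. Section 3 states the theorem and compares it with the printed one. Section 4 contains the proof, and Section 5 is a brief discussion. Two lemmas are proved in the Appendix.

## 2. Preliminary

### 2.1. Data structure

Let $\widetilde A$, $\widetilde T$ and $\widetilde{\mathbf X}$ be the truncation time, lifetime and covariate vector in the population. A recruited subject $(A,T,\mathbf X)$ has their conditional law given $\widetilde T\ge\widetilde A$, where $\mathbf X=(X_{(1)},\dots,X_{(p)})^\top$. Let $C$ be the residual censoring time. All times are finite and nonnegative. We observe $n$ independent copies of $(A,Y,\Delta,\mathbf X)$, where
$$Y=\min(T,A+C),\qquad \Delta=\mathbf 1(T\le A+C).$$

Put $H(a)=P(\widetilde A\le a)$ and $F(u)=P(C>u)$. The constants $\tau_A<\tau$ satisfy $H(\tau_A)>0$ and $F(\tau)>0$; our $\tau$ is Chen's $\tau_C$. The dimension $p$ may grow with $n$, while $H$, $F$ and the law of $(A,Y,\Delta)$ stay fixed. We assume:

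- **(A1)** $\widetilde A$ is independent of $(\widetilde T,\widetilde{\mathbf X})$.
- **(A2)** $C$ is independent of $(A,T)$ given $\mathbf X$.

Chen (2024) displays (A1) conditionally on the covariates and (A2) with $T$ alone. The accompanying text adds that the covariates carry no information about truncation and that censoring is non-informative. The forms above are the usual meaning of those statements. They are used only to obtain (9) below.

### 2.2. Overview of the weights for LTRC

Consider an entry time $U_0$, an exit time $U\ge U_0$ and an event indicator $\delta$. Define
$$N(ds)=P(\delta=1,\,U\in ds),\qquad r(s)=P(U_0\le s\le U),\qquad d\Lambda=\mathbf 1(r>0)\,dN/r .$$
For an interval $I$, let $\pi(I)=\prod_{s\in I}\{1-d\Lambda(s)\}$ be the product integral. It is multiplicative in $I$, and it is positive if $\Lambda$ is finite on $I$ and has no atom of size one there. Hats denote the same objects computed from the sample.

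The choice $(U_0,U,\delta)=(0,Y-A,1-\Delta)$ gives the Kaplan–Meier estimator $\widehat F(u)=\widehat\pi[0,u]$. The choice $(U_0,U,\delta)=(A,Y,\Delta)$ gives the product-limit estimator $\widehat S(y)=\widehat\pi[0,y]$ of Tsai et al. (1987). The estimator of $H$ (Wang, 1991) and the weight functions are
$$\widehat H(a)=\frac{\sum_i\mathbf 1(A_i\le a)/\widehat S(A_i)}{\sum_i1/\widehat S(A_i)},$$
$$\widehat G(y)=\int_{[0,y]}\widehat F(y-a)\,d\widehat H(a),\qquad G_0(y)=\int_{[0,y]}F(y-a)\,dH(a).$$
On $[\tau_A,\tau]$ we have $G_0\ge g_0:=F(\tau)H(\tau_A)>0$.

With the second choice of $(U_0,U,\delta)$, put
$$\widehat L(a)=\frac1n\sum_i\mathbf 1(A_i\le a)\,\widehat\pi(A_i,\tau],\qquad 0\le a\le\tau .$$
If every $\widehat S(A_i)$ is positive, then $\widehat\pi(A_i,\tau]=\widehat S(\tau)/\widehat S(A_i)$ for $A_i\le\tau$, so $\widehat L$ is a multiple of $\widehat H$. Otherwise the formula for $\widehat H$ is undefined, and we set $\widehat H=\widehat L$ on $[0,\tau]$. This amounts to cancelling the vanishing factor. In both cases,
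$$\widehat L=\lambda_n\widehat H\ \text{ on }[0,\tau]\quad\text{for some random }\lambda_n\ge0. \tag{1}$$

## 3. Main results

### 3.1. Feature screening via C-index

Let $J_{ij}=\mathbf 1(\tau_A<Y_i<Y_j,\ Y_i<\tau,\ \Delta_i=1,\ A_j\le Y_i)$. Chen's statistic and its target are
$$\widehat\rho_k=\frac{\sum_{i,j}\widehat G(Y_i)^{-2}J_{ij}(X_{i,(k)}-X_{j,(k)})}{\sum_{i,j}\widehat G(Y_i)^{-2}J_{ij}},\qquad
\rho_k=\frac{E\{G_0(Y_1)^{-2}J_{12}(X_{1,(k)}-X_{2,(k)})\}}{D}.$$
Here $D=E\{G_0(Y_1)^{-2}J_{12}\}$, which must be positive for $\rho_k$ to be defined. We set $\widehat\rho_k=0$ when its formula is undefined. The set $\mathcal I$ of informative covariates has size $q$, and it is estimated by $\widehat{\mathcal I}=\{k:\widehat\rho_k>\gamma_n\}$.

### 3.2. Sure screening property

For positive $Q_1$ and $\alpha$, write $t_n=Q_1n^{-2/(2+\alpha)}$. The conditions are:

- **(C1)** In probability, $\widehat G(y)\to G_0(y)$ for each $y\in(\tau_A,\tau]$, and $\widehat F(u)\to F(u)$ for each $u\ge0$.
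- **(C2)** $|X_{(k)}|\le\kappa$ for all $k$.
- **(C3)** Either $\min_{k\in\mathcal I}\widehat\rho_k\ge t_n$ almost surely, or $\min_{k\in\mathcal I}\rho_k\ge t_n$.

Consistency of $\widehat F$ is required in Section 2.2 of Chen (2024), and we have included it in (C1). The first form of (C3) is the printed one, and the second is its population version. With $d_n=\lfloor n/2\rfloor$, Chen's bound is
$$\mathcal B_n=c\exp\Big\{-\frac{Q_1n^{\alpha/(2+\alpha)}}{c^2}\Big\}+2\exp\Big\{-\frac{d_nQ_1^2n^{2\alpha/(2+\alpha)}}{2n\,(64neK_1^2+4K_1Q_1n^{-2/(2+\alpha)})}\Big\}.$$

**Theorem 3.1.** *In the setting of Section 2, assume (A1), (A2), (C1) and (C2). There is a constant $K$, not depending on $n$, $p$ or $k$, such that*
$$P(|\widehat\rho_k-\rho_k|\ge t)\le2e^{-nt^2/K}\qquad\text{for all }t>0,\ n\ge2,\ k\le p. \tag{2}$$
*Fix $\vartheta\in(0,1)$ and put $K_1^2=K/\{256e(1-\vartheta)^2\}$. Then the following hold for all positive $Q_1$, $c$ and $\alpha$.*

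*(a) The probabilistic bound:*
$$P\Big(\max_{1\le k\le p}|\widehat\rho_k-\rho_k|\ge t_n\Big)\le p\,\mathcal B_n .$$

*(b) The sure screening property: if (C3) holds and $\gamma_n\le\vartheta t_n$, then*
$$P(\widehat{\mathcal I}\supseteq\mathcal I)\ge1-q\,\mathcal B_n .$$

Chen (2024) leaves $\gamma_n$ unspecified. Some upper bound on it is necessary for sure screening, since $\widehat{\mathcal I}$ is empty when $\gamma_n\ge2\kappa$.

**Remark 3.2 (the printed statement).** The numerator in the second exponent of $\mathcal B_n$ is $d_n(nt_n)^2$, and $d_n\le n/2$. Hence
$$\mathcal B_n\ge2\exp\Big\{-\frac{nt_n^2}{256eK_1^2}\Big\},\qquad nt_n^2=Q_1^2\,n^{(\alpha-2)/(\alpha+2)}. \tag{3}$$
The printed theorem asserts only that suitable constants exist, and (C3) remains true when $\alpha$ is lowered. Taking $\alpha\le2$ and $K_1=Q_1$ gives $\mathcal B_n>1$. This proves the literal statement, whatever the reading of (A1), (A2) and $\gamma_n$, but for a trivial reason. The substance lies in $\alpha>2$, where $\mathcal B_n\to0$. Theorem 3.1 covers all such $\alpha$.

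**Remark 3.3 (consistency alone is not enough).** Let $\widetilde A$, $\widetilde T$ and $C$ be independent exponentials. Let $p=1$, and let $X_{(1)}$ be the standardized indicator of $T\le y_0$, where $\tau_A<y_0<\tau$. Then $\rho_1>0$. Replace $\widehat G$ by the uniformly consistent sequence
$$G_0(y)\{1+\mathbf 1(y>y_0)/\log n\}^{-1/2}.$$
Comparable pairs with $Y_i>y_0$ have equal covariates, so the extra factor affects only the denominator. By (7) below, the statistic equals $\rho_1D/(D+D'/\log n)+O_p(n^{-1/2})$ for some $D'>0$. The probability in (a) then tends to one, so (a) fails for every $\alpha>2$.

A proof for $\alpha>2$ must therefore use more about $\widehat G$ than its consistency. This is missing in Chen (2024), where (13) and the claim $\mathcal P\widehat\varphi=0$ are both attributed to consistency.

## 4. Proof of Theorem 3.1

Write $\mathbb P_n$ for the sample mean. Write $\mathcal P$ for the expectation over a new observation, with any estimated function held fixed. The letter $K$ denotes constants that do not depend on $n$, $p$ or $k$.

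Call a random quantity *small* if its absolute value is bounded by a variable $\xi$ satisfying $P(\xi\ge t)\le2e^{-nt^2/K}$ for all $t>0$ and all $n$. Since $\min(1,4e^{-x})\le2e^{-x/2}$, the sum of two small quantities is small. So is a constant multiple of a small quantity. We write $\approx$ when a difference is small; for functions, this refers to the supremum norm on $[0,\tau]$.

Let $\mathcal M$ be the class of products $f_1f_2$ of a nondecreasing and a nonincreasing function from $\mathbb R$ to $[0,1]$. This class is closed under multiplication. The Appendix proves the following two facts.

- **Lemma A.1.** For fixed functions $U$ and $W$ of an observation, with $W$ bounded,
$$\sup_{f\in\mathcal M}\big|(\mathbb P_n-\mathcal P)\{Wf(U)\}\big|\approx0. \tag{4}$$
- **Lemma A.2.** If $m$ is nonrandom and $0\le m\le Kr$ on $[0,\tau]$, then
$$\sup_{f\in\mathcal M,\ b\le\tau}\Big|\int_{[0,b]}f(s)\,m(s)\,\widehat\pi(s,b]\,d(\widehat\Lambda-\Lambda)(s)\Big|\approx0. \tag{5}$$

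We also use the Duhamel identity (Gill and Johansen, 1990). If $I=(a,b]$ or $I=[0,b]$, and $\Lambda(I)<\infty$, then
$$\pi(I)-\widehat\pi(I)=\int_I\pi\big(I\cap[0,s)\big)\,\widehat\pi(s,b]\,d(\widehat\Lambda-\Lambda)(s). \tag{6}$$
This is the product rule for $s\mapsto\pi(I\cap[0,s])\,\widehat\pi(s,b]$, a function that runs from $\widehat\pi(I)$ to $\pi(I)$.

### 4.1. Proof of (a)

**Examine $\widehat\rho_k$.** For bounded functions $V$ and $W$ of an observation, put
$$\Psi_n(g;V,W)=\frac1{n^2}\sum_{i,j}g(Y_i)^{-2}J_{ij}V_iW_j .$$
Let $\chi=\Delta\mathbf 1(\tau_A<Y<\tau)$. Since $A_j\le Y_j$, we have $J_{ij}=\chi_i\{\mathbf 1(A_j\le Y_i)-\mathbf 1(Y_j\le Y_i)\}$. Summing over $j$ first gives
$$\Psi_n(G_0;V,W)=\mathbb P_n\{\chi\,G_0(Y)^{-2}\,V\widehat R(Y)\},$$
where
$$\widehat R(y)=\mathbb P_n\{W\mathbf 1(A\le y)\}-\mathbb P_n\{W\mathbf 1(Y\le y)\}.$$
By (4), we may replace $\widehat R$ by its expectation. By (4) with $f=1$, we may then replace the outer $\mathbb P_n$ by $\mathcal P$. Thus
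$$\Psi_n(G_0;V,W)\approx E\{G_0(Y_1)^{-2}J_{12}V_1W_2\}. \tag{7}$$

Let $\lambda\ge0$ be any random number. Let $\zeta$ be the sum of $\sup_{(\tau_A,\tau)}|\lambda\widehat G-G_0|$ and the absolute errors in (7) for the three pairs $(V,W)=(X_{(k)},1)$, $(1,X_{(k)})$ and $(1,1)$.

If $\zeta\le g_0/2$, then $\lambda>0$. The factor $\lambda$ cancels, so
$$\widehat\rho_k=\frac{\Psi_n(\lambda\widehat G;X_{(k)},1)-\Psi_n(\lambda\widehat G;1,X_{(k)})}{\Psi_n(\lambda\widehat G;1,1)}$$
whenever the denominator is positive. The map $x\mapsto x^{-2}$ is Lipschitz on $[g_0/2,\infty)$, so each of these three terms is within $K\zeta$ of the corresponding expectation in (7).

Hence there is a constant $\zeta_0>0$ such that, for $\zeta\le\zeta_0$, the denominator is at least $D/2$ and $|\widehat\rho_k-\rho_k|\le K\zeta$. For $\zeta>\zeta_0$, we have $|\widehat\rho_k-\rho_k|\le4\kappa\le4\kappa\zeta/\zeta_0$. In all cases,
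$$|\widehat\rho_k-\rho_k|\le K\sup_{(\tau_A,\tau)}|\lambda\widehat G-G_0|+\text{a small term}. \tag{8}$$
It remains to show that some multiple of $\widehat G$ is close to $G_0$.

**Examine the risk sets.** We claim that, for some $\eta>0$,
$$P(Y-A>\tau)\ge\eta,\qquad P(A\le s,\ Y>\tau)\ge\eta\,P(A\le s)\quad(0\le s\le\tau). \tag{9}$$

Suppose that $Y-A\le\tau$ almost surely. Then $\widehat F$ is constant on $[\tau,\infty)$, and by (C1) so is $F$. This contradicts $F(\tau)>0=F(\infty)$, and the first inequality follows.

Put $h(\mathbf x)=P(C>\tau\mid\mathbf X=\mathbf x)$, $\beta=P(\widetilde T\ge\widetilde A)$ and $\eta'=E\{\mathbf 1(\widetilde T>\tau)h(\widetilde{\mathbf X})\}$. By (A2),
$$0<P(Y-A>\tau)\le P(T>\tau,\ C>\tau)\le\eta'/\beta,$$
so $\eta'>0$. By (A1) and (A2), for $s\le\tau$,
$$P(A\le s,\ Y>\tau)\ge P(A\le s,\ T>\tau,\ C>\tau)=\eta'H(s)/\beta\ge\eta'P(A\le s).$$
This proves (9). Since (9) concerns only the law of $(A,Y)$, one $\eta$ serves for all $n$.

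**Examine $\widehat F$.** Take $(U_0,U,\delta)=(0,Y-A,1-\Delta)$. By (9), $r\ge\eta$ on $[0,\tau]$. Apply (6) with $I=[0,u]$, and then (5) with $m(s)=\pi[0,s)$ and $f=1$. This gives $\widehat F\approx\pi[0,\cdot\,]$. Condition (C1) identifies the limit, so
$$\widehat F\approx F. \tag{10}$$

**Examine $\widehat H$.** Take $(U_0,U,\delta)=(A,Y,\Delta)$, and put $L(a)=\mathcal P\{\mathbf 1(A\le a)\pi(A,\tau]\}$. By (9),
$$r(s)-N\{s\}\ge P(A\le s,\ Y>\tau)\ge\eta\,P(A\le s),\qquad 0\le s\le\tau. \tag{11}$$
Almost every value $a$ of $A$ satisfies $P(A\le a)>0$. For such $a\le\tau$, (11) shows that $\Lambda$ is finite on $(a,\tau]$ and has no atom of size one there. Thus $\pi(A,\tau]>0$ almost surely on $\{A\le\tau\}$. This event has positive probability because $D>0$, so $L(\tau)>0$.

The function $x\mapsto\mathbf 1(x\le a)\widehat\pi(x,\tau]$ belongs to $\mathcal M$. By (4), (6) and Fubini's theorem, uniformly in $a\le\tau$,
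$$L(a)-\widehat L(a)\approx\mathcal P\big[\mathbf 1(A\le a)\{\pi(A,\tau]-\widehat\pi(A,\tau]\}\big]=\int_{[0,\tau]}m_a(s)\,\widehat\pi(s,\tau]\,d(\widehat\Lambda-\Lambda)(s).$$
Here $m_a(s)=\mathcal P\{\mathbf 1(A\le a,\ A<s)\,\pi(A,s)\}$. By (11), $m_a(s)\le P(A\le s)\le r(s)/\eta$, which also justifies the use of Fubini's theorem.

Multiplicativity gives $m_a(s)\,\pi[s,\tau]=\min\{L(a),L(s-)\}$. Therefore
$$m_a=f_a\,m_\tau,\qquad f_a(s)=\min\{1,\ L(a)/L(s-)\}.$$
Where $L(s-)=0$, we have $P(A<s)=0$ and $m_a(s)=m_\tau(s)=0$, and we take $f_a(s)=1$. Each $f_a$ is nonincreasing, so (5) with $m=m_\tau$ yields
$$\widehat L\approx L. \tag{12}$$

**Combine the estimates.** Let $\Gamma(y)=\int_{[0,y]}F(y-a)\,dL(a)$. By (1), $\lambda_n\widehat G$ is the same integral with $\widehat F$ and $\widehat L$ in place of $F$ and $L$. The function $a\mapsto\mathbf 1(a\le y)\widehat F(y-a)$ belongs to $\mathcal M$, and $L(\tau)\le1$. So (A.1) of the Appendix, together with (10) and (12), gives
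$$\sup_{[0,\tau]}|\lambda_n\widehat G-\Gamma|\le2\sup_{[0,\tau]}|\widehat L-L|+\sup_{[0,\tau]}|\widehat F-F|\approx0.$$

By (C1) at $y=\tau$, $\lambda_n$ converges in probability to $\theta=\Gamma(\tau)/G_0(\tau)$. This limit is positive because $\Gamma(\tau)\ge F(\tau)L(\tau)$. By (C1) again, $\Gamma=\theta G_0$ on $(\tau_A,\tau]$. Taking $\lambda=\lambda_n/\theta$ in (8) proves (2).

With the stated $K_1$, inequalities (2) and (3) give
$$P\{|\widehat\rho_k-\rho_k|\ge(1-\vartheta)t_n\}\le2e^{-n(1-\vartheta)^2t_n^2/K}\le\mathcal B_n. \tag{13}$$
A union bound over $k\le p$ proves (a).

### 4.2. Proof of (b)

Under the first form of (C3), every $k\in\mathcal I$ has $\widehat\rho_k\ge t_n>\gamma_n$, so $\widehat{\mathcal I}\supseteq\mathcal I$ almost surely. Under the second form, an index $k\in\mathcal I$ can be missed only if
$$\rho_k-\widehat\rho_k\ge t_n-\gamma_n\ge(1-\vartheta)t_n .$$
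Summing (13) over the $q$ indices in $\mathcal I$ proves (b). $\square$

## 5. Discussion

The derivation of (8) takes the place of the empirical process and U-statistic arguments in Chen (2024). It applies to any estimator of $G_0$ and uses neither (A1), (A2) nor (C1). The rest of Section 4.1 supplies the bound on the weights that Remark 3.3 shows to be necessary.

Under the hypotheses of Theorem 3.1, inequality (2) gives $\max_k|\widehat\rho_k-\rho_k|=O_p(\{\log(2p)/n\}^{1/2})$. For $\alpha>2$, the bound in (a) tends to zero when $\log p=o(n^{(\alpha-2)/(\alpha+2)})$.

The theorem remains true if (A1) and (A2) are replaced by (9), a condition on the observed times alone. If $C$ may depend on $A$ given $\mathbf X$ and (9) fails, we claim nothing beyond Remark 3.2.

## Appendix. Technical lemmas

Every $f=f_1f_2\in\mathcal M$ is an average of indicators of intervals, because
$$f(u)=\int_0^1\!\!\int_0^1\mathbf 1\{f_1(u)>x,\ f_2(u)>x'\}\,dx\,dx'.$$
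Hence every finite signed measure $\nu$ on $\mathbb R$ satisfies
$$\Big|\int f\,d\nu\Big|\le2\sup_u|\nu(-\infty,u]|. \tag{A.1}$$

The first lemma is a weighted form of the inequality of Dvoretzky et al. (1956). Its proof is the classical symmetrization argument (see van der Vaart and Wellner, 1996). We use Lévy's inequality: the partial sums $\Sigma_j$ of independent symmetric variables satisfy $P(\max_{j\le n}|\Sigma_j|\ge x)\le2P(|\Sigma_n|\ge x)$.

**Lemma A.1.** *Statement (4) holds, with a constant that depends only on the bound for $|W|$.*

*Proof.* We may assume $|W|\le1$. By (A.1), it suffices to bound $\xi=\sup_u|(\mathbb P_n-\mathcal P)\{W\mathbf 1(U\le u)\}|$.

Let $z>0$, and let $\sigma_1,\dots,\sigma_n$ be independent fair signs. By Jensen's inequality, replacing $\mathcal P$ by the mean of an independent second sample can only increase $Ee^{zn\xi}$. The paired differences are symmetric, so they may be multiplied by the $\sigma_i$. Convexity then separates the two samples, giving
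$$Ee^{zn\xi}\le E\exp\Big\{2z\sup_u\Big|\sum_i\sigma_iW_i\mathbf 1(U_i\le u)\Big|\Big\}.$$
Condition on the data and order the terms by $U_i$. The inner sums are then partial sums $\Sigma_j$ of independent symmetric variables bounded by one. By Lévy's inequality,
$$Ee^{zn\xi}\le2Ee^{2z|\Sigma_n|}\le4(\cosh2z)^n\le4e^{2nz^2}.$$
Markov's inequality with $z=t/4$ gives $P(\xi\ge t)\le\min(1,4e^{-nt^2/8})\le2e^{-nt^2/16}$. $\square$

**Lemma A.2.** *Statement (5) holds for any $(U_0,U,\delta)$ as in Section 2.2.*

*Proof.* Put $w=m/r$, with $w=0$ where $r=0$ and outside $[0,\tau]$. Then $0\le w\le K$. Since $\widehat r\,d\widehat\Lambda=d\widehat N$, on $[0,\tau]$ we have
$$m\,d(\widehat\Lambda-\Lambda)=w\,d(\widehat N-N)+w\,(r-\widehat r)\,d\widehat\Lambda .$$

The first term contributes $(\mathbb P_n-\mathcal P)\{\delta w(U)f^*(U)\}$ to the integral in (5), where $f^*(s)=f(s)\mathbf 1(s\le b)\widehat\pi(s,b]$. As $f^*\in\mathcal M$, Lemma A.1 shows that this is small, uniformly in $f$ and $b$.

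The second term contributes at most $K\sup|\widehat r-r|$ in absolute value, because
$$\int_{[0,b]}\widehat\pi(s,b]\,d\widehat\Lambda(s)=1-\widehat\pi[0,b]\le1 .$$
Finally, $(\widehat r-r)(s)=(\mathbb P_n-\mathcal P)\{\mathbf 1(U_0\le s)-\mathbf 1(U<s)\}$ is uniformly small by Lemma A.1. $\square$
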